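\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\renewcommand{\d}{\,{\mathrm d}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\mom}{\mathsf{mom}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\var}{Var}

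\begin{document}

\title[Deviation probabilities at a fixed distribution]{On the deviation probabilities that a single distribution can force in non-parametric regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Lipschitz regression with finite-variance noise, Ben-Hamou and Guyader showed that the minimax error at a random test point, at confidence $1-\delta$, is of order $(\ln(1/\delta)/n)^{1/(d+2)}$. Their least favorable distribution changes with $n$ and $\delta$. We ask when it can be kept fixed, and find a phase transition in the confidence level: one distribution can force this error at levels $\delta_n$ for all large $n$ if and only if $\sum_n\delta_n/n<\infty$. More generally, we characterize, up to constants, the families of deviation bounds indexed by $(n,\delta)$ that one distribution can force. The optimal estimates are medians of oversmoothed nearest neighbors rules. Their analysis rests on a square function inequality for the nearest neighbors bias, which holds for designs that may be singular and non-doubling.
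\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Setting and main results}

Consider a random pair $(X,Y)\in\R^d\times\R$ with law $Q$. Write $\mu$ for the law of $X$, $S$ for its support, and $r(x)=\E[Y\mid X=x]$. An estimate $\hat r_n$, possibly randomized, is built from $n$ independent copies of $(X,Y)$ and evaluated at a further independent point $X\sim\mu$. Closed Euclidean balls are denoted by $\cB(x,\varepsilon)$. We work in the model of Ben-Hamou and Guyader~\cite{BG}.

\begin{Ass}\label{ass}
Given $\rho,\sigma>0$, a law $Q$ belongs to $\cF=\cF_{\rho,\sigma}$ when:
\begin{enumerate}
\item[(i)] $S$ has diameter $D\in(0,\infty)$, and $\mu(\cB(x,\varepsilon))\geq\rho\varepsilon^d$ whenever $x\in S$ and $0<\varepsilon\leq D$;
\item[(ii)] $\var(Y\mid X)\leq\sigma^2$;
\item[(iii)] $r$ is $1$-Lipschitz.
\end{enumerate}
\end{Ass}

Set
\[
q(\hat r_n,Q,\delta):=\max\big\{t\geq0:\ \P(|\hat r_n(X)-r(X)|\geq t)\geq\delta\big\},
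\qquad
\psi_n(\delta):=\Big(\frac{\sigma^2\ln(1/\delta)}{\rho n}\Big)^{\frac1{d+2}}.
\]
It is shown in~\cite{BG} that $\inf_{\hat r_n}\sup_{Q\in\cF}q(\hat r_n,Q,\delta)$ is of order $\psi_n(\delta)$ over a wide range of small $\delta$. In this statement nature chooses a new distribution for each $n$ and each $\delta$. A statistician who collects more data, or asks for more confidence, still faces the same distribution. For which pairs $(n,\delta)$ can the lower bound be realized by one and the same $Q$? When it cannot, what takes its place?

We measure the gain over the minimax bound by a factor $\eta\in(0,1]$, and we put
\[
\kappa:=2+\frac4d .
\]

\begin{theorem}\label{thm:test}
Let $\delta_n\in(0,1/16]$ and $\eta_n\in(0,1]$ be non-increasing sequences. Suppose that, for some $\alpha\in(0,1)$, we have $\eta_n^{-\kappa}\ln(1/\delta_n)\leq n^{1-\alpha}$ for all large $n$. Then
\[
\inf_{(\hat r_n)}\ \sup_{Q\in\cF}\ \liminf_{n\to\infty}\ \frac{q(\hat r_n,Q,\delta_n)}{\eta_n\,\psi_n(\delta_n)}>0
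\qquad\Longleftrightarrow\qquad
\sum_{n}\frac{\delta_n\,\eta_n^{\kappa}}{n}<\infty .
\]
When the series diverges, the value $0$ is attained by median-of-means nearest neighbors estimates.
\end{theorem}

Take $\eta_n=1$. At levels $\delta_n=(\ln n)^{-1-\epsilon}$, $n^{-1}$ or $e^{-\sqrt n}$, every procedure suffers the minimax error at all large $n$ under some fixed distribution. At level $\delta_n=1/\ln n$, or at a constant level, there is a procedure for which this happens under no distribution in $\cF$.

Theorem~\ref{thm:test} follows from two finite-sample statements about general families of pairs. Fix $\alpha\in(0,1)$. A \emph{profile} consists of a set $E\subset\N\times(0,1/16]$, with at most $n$ pairs having first coordinate $n$, and of a function $\eta:E\to(0,1]$ such that
\begin{equation}\label{eq:nu}
\nu(n,\delta):=\frac{n\,\eta(n,\delta)^\kappa}{\ln(1/\delta)}\geq n^\alpha\qquad\text{for all }(n,\delta)\in E .
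\end{equation}
The profile \emph{starts after $n_0$} if $n\geq n_0$ on $E$. For $F\subset E$ and $j\geq0$, let $F_j$ be the finite set of pairs of $F$ with $2^j\leq\nu<2^{j+1}$. The \emph{cost} of $F$ is
\[
\Sigma(F):=\sum_{j\geq0}\area\Big(\bigcup_{(n,\delta)\in F_j}[0,\delta]\times[0,\eta(n,\delta)^\kappa]\Big).
\]
Up to constants, one distribution can force exactly those profiles whose cost is at most one.

\begin{theorem}\label{thm:lower}
There exist $a=a(d,\alpha)>0$ and $n_0=n_0(d,\alpha,\rho,\sigma)$ with the following property. Let $(E,\eta)$ be a profile starting after $n_0$, with $\Sigma(E)\leq1$. For every family of estimates $(\hat r_{n,\delta})_{(n,\delta)\in E}$, there is one $Q\in\cF$, with uniform design and Gaussian noise, such that
\[
q(\hat r_{n,\delta},Q,\delta)\geq a\,\eta(n,\delta)\,\psi_n(\delta)\qquad\text{for all }(n,\delta)\in E .
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
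There exist $B=B(d)\geq1$ and $n_0=n_0(d,\alpha,\rho,\sigma)$ with the following property. For every profile $(E,\eta)$ starting after $n_0$, there are median-of-means nearest neighbors estimates $\hat r^{\,\mom}_{n,\delta}$ such that, for every $Q\in\cF$, the set
\[
F:=\big\{(n,\delta)\in E:\ q(\hat r^{\,\mom}_{n,\delta},Q,\delta)\geq24\,\eta(n,\delta)\,\psi_n(\delta)\big\}
\]
satisfies $\Sigma(F)\leq B$. Moreover, $F$ contains no pair with $\eta(n,\delta)=1$.
\end{theorem}

We give two further consequences. The first says that a distribution can be least favorable at about $1/\delta$ well-separated sample sizes, and quantifies what is lost beyond that number. The case $J=1$ is the minimax bound of~\cite{BG}.

\begin{corollary}\label{cor:J}
Let $\delta\in(0,1/16]$ and let $n_1,\dots,n_J$ satisfy $n_{i+1}\geq2n_i$. If $n_1\geq n_0(d,\rho,\sigma)$ and $(1+J\delta)\ln(1/\delta)\leq\sqrt{n_1}$, then, up to constants depending only on $d$,
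\[
\inf_{(\hat r_{n_i})}\ \sup_{Q\in\cF}\ \min_{1\leq i\leq J}\ \frac{q(\hat r_{n_i},Q,\delta)}{\psi_{n_i}(\delta)}\ \asymp\ (1+J\delta)^{-\frac d{2d+4}} .
\]
\end{corollary}

The second covers all sample sizes and a whole range of levels at once.

\begin{corollary}\label{cor:all}
There is $a=a(d)>0$ such that the following holds for every $\epsilon>0$. For every family of estimates $(\hat r_{n,\delta})$, there is $Q\in\cF$ such that, for all large $n$ and all $\delta=2^{-i}$ with $4\leq i\leq\sqrt n$,
\[
q(\hat r_{n,\delta},Q,\delta)\geq a\,\psi_n(\delta)\,\big(1+\delta(\ln n)^{1+\epsilon}\big)^{-\frac d{2d+4}} .
\]
For $\epsilon=0$ this is false for every $a>0$, even if it is required at one fixed level only.
\end{corollary}

\begin{remark}
Some bound on the number of levels per sample size is needed in Theorem~\ref{thm:lower}. Without it, the estimates $\hat r_{n,\delta}$ could ignore the data and run through a dense set of functions as $\delta$ varies. Condition~\eqref{eq:nu} allows $\delta$ as small as $\exp(-n^{1-\alpha})$, but not the levels $e^{-cn}$ reached in~\cite{BG}. As in that paper, the estimates use $\rho$ and $\sigma$.
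\end{remark}

Throughout, the following quantities are attached to a pair $(n,\delta)\in E$:
\begin{equation}\label{eq:param}
\ell:=\ln\frac1\delta,\qquad t:=\eta\,\psi_n(\delta),\qquad L:=\eta^{\kappa/2},\qquad h:=\frac tL=\Big(\frac{\sigma^2}{\rho\nu}\Big)^{\frac1{d+2}} .
\end{equation}
They satisfy
\begin{equation}\label{eq:snr}
\rho\,n\,h^d\,t^2=\sigma^2\ell .
\end{equation}
By~\eqref{eq:nu}, $t\leq h\to0$ as $n\to\infty$, uniformly over profiles.

These quantities explain the form of the cost. To cause an error $t$ with probability $\delta$, nature hides bumps of height $t$ and width $h$, hence of slope $L$, on a fraction $\delta$ of the domain. This uses an amount $\delta L^2=\delta\eta^\kappa$ of $\int\|\nabla r\|^2$. Pairs with comparable values of $\nu$ can share their bumps, whereas the amounts used at different widths add up.

\subsection{Related work}

The closest work is~\cite{BG}, from which we take the model, the error criterion and the estimator, changing essentially only the number of neighbors. Deviation bounds for nearest neighbors under sub-Gaussian noise appear in~\cite{Jiang}. A general theory of minimax quantiles is developed in~\cite{MVS}, and minimax rates under heavy-tailed noise are studied in~\cite{LN}. The minimax statements in these papers take the worst case separately at each sample size.

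Lower bounds for one distribution go back at least to Birg\'e~\cite{Birge}; see~\cite{AL,BHMHY} for classification. In regression, Antos, Gy\"orfi and Kohler~\cite{AGK} proved that any sequence tending to zero faster than the minimax $L_2$ rate is an individual lower rate, in the sense of infinitely many $n$ (see also \cite[Chapter 3]{GKKW}). In the other direction, Brown, Low and Zhao~\cite{BLZ} showed that in non-parametric problems every parameter can be a point of superefficiency. Thus the possibility of beating a minimax bound at every fixed distribution is known. Those results concern expected losses. To our knowledge, the threshold in the confidence level and the characterization by $\Sigma$ are new.

The fact that a Lipschitz function is nearly affine at most locations and scales, in a square-summable sense, is due to Dorronsoro~\cite{Dor} and Jones~\cite{Jones}. We use a classical version for second differences (see~\cite{Stein}). It does not suffice for local averaging, which is biased even for affine functions when the design is unbalanced. Cancellation in the nearest neighbors bias is usually obtained from a smooth design density, as in~\cite{Samworth}. For general designs one usually imposes a joint smoothness condition on $r$ and $\mu$, as in~\cite{CD,GPWW}. Proposition~\ref{prop:square} below obtains cancellation at most scales from Assumption~\ref{ass} alone. Its proof uses the standard tools of shifted dyadic grids and Calder\'on--Zygmund stopping, together with coefficients in the spirit of Tolsa's $\alpha$-numbers~\cite{Tolsa}.

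For the lower bound, the majority vote within a cell is taken from~\cite{BG}. We combine it with sparse priors, familiar from variable selection under Hamming loss~\cite{BNST}, and with the sphere-packing argument of coding theory.

\subsection{Organization of the paper}

Section~\ref{sec:lower} constructs the random regression function behind Theorem~\ref{thm:lower}. Section~\ref{sec:square} states the square function inequality and three lemmas on which it relies. Section~\ref{sec:mom} defines the estimates and derives Theorem~\ref{thm:upper}. The remaining proofs are in Section~\ref{sec:proofs}.

We write $|A|$ for the Lebesgue measure of $A$. The map $(X,Y)\mapsto(cX,cY)$ sends $\cF_{\rho,\sigma}$ onto $\cF_{\rho c^{-d},c\sigma}$, multiplies errors and $\psi_n(\delta)$ by $c$, and preserves $\nu$ and $\Sigma$. We may therefore give $\rho$ any convenient value in the proofs.

\section{Lower bound}\label{sec:lower}

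Take $\rho=d^{-d/2}$. Let $X$ be uniform on $[0,1]^d$, and let $Y-r(X)$ be $\mathcal N(0,\sigma^2)$ and independent of $X$. For $x\in[0,1]^d$ and $\varepsilon\leq\sqrt d$, the set $\cB(x,\varepsilon)\cap[0,1]^d$ contains a cube of side $\varepsilon/\sqrt d$. Hence this law is in $\cF$ whenever $r$ is $1$-Lipschitz. We write $\P_r$ for the corresponding probability, and we draw $r$ from a prior $\Pi$ adapted to a given profile with $\Sigma(E)\leq1$.

For $i\geq1$, split $[0,1]^d$ into $K_i:=8^{id}$ cubes of side $s_i:=8^{-i}$, called cubes of generation~$i$. A pair of $E$ has \emph{type} $(i,l)$, with $i\geq1$ and $l\geq0$, if
\[
s_i\leq h<8s_i\qquad\text{and}\qquad2^{-l-1}<L\leq2^{-l} .
\]
When $n_0$ is large, $h<1$ and every pair has a type. Let $\delta_{i,l}$ be the largest level among the finitely many pairs of type $(i,l)$, or $0$ if there are none. Put
\[
p_{i,l}:=\max\big(8\delta_{i,l},K_i^{-1/2}\big)\leq\tfrac12 .
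\]
To each cube $A$ of generation $i$ we attach the coefficient
\[
Z_A:=\sum_{l\geq0}2^{-l}\zeta_{A,l}\,\xi_{A,l}\in[-2,2],
\]
where $\zeta_{A,l}$ is a uniform sign, $\xi_{A,l}$ is Bernoulli with parameter $p_{i,l}$, and all these variables are independent.

Fix a smooth $g:\R^d\to[0,1]$, compactly supported in $(0,1)^d$, with $|\{g=1\}|\geq8/9$. Let $M\geq1$ bound the norms of its gradient and of its Hessian. Let $c_0\leq(320M\sqrt d)^{-1}$ be a positive constant, to be chosen later. For $A=z_A+[0,s_i]^d$, set
\[
g_A(x):=c_0s_i\,g\big((x-z_A)/s_i\big),\qquad A':=\{g_A=c_0s_i\} .
\]
The sum $\sum_AZ_Ag_A$ need not be Lipschitz, so we damp the bumps wherever the gradient has become large. Let $\vartheta$ equal $1$ on $[0,1/4]$, vanish on $[1/2,\infty)$, and be affine in between. Define $r_0:=0$,
\begin{equation}\label{eq:rec}
r_i:=r_{i-1}+\sum_{A\text{ of generation }i}\vartheta\Big(\sup_A\|\nabla r_{i-1}\|\Big)Z_A\,g_A,
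\qquad r:=\lim_{i\to\infty}r_i .
\end{equation}
A cube $A$ of generation $i$ is \emph{free} if $\sup_A\|\nabla r_{i-1}\|\leq1/4$. Let $\Omega_i$ be the event that at least $7K_i/8$ cubes of generation $i$ are free.

\begin{lemma}\label{lem:free}
The function $r$ is always $1$-Lipschitz, and $\Pi(\bigcap_i\Omega_i)\geq1/2$.
\end{lemma}

Changing one coefficient alters the damping at all finer generations. The next lemma shows that this indirect effect is smaller than the direct one, however small the change.

\begin{lemma}\label{lem:stable}
Let $A$ have generation $i$. The restriction of $r$ to $A$ does not depend on the coefficients of the other cubes of generation $i$. If $A$ is free and $Z_A$ is moved by $\pm z$ within $[-2,2]$, all other coefficients being fixed, then $r$ changes by at most $2c_0s_iz$ on $A$, and by at least $c_0s_iz/2$ at every point of $A'$.
\end{lemma}

A bound on the Bayes risk would not give one function that is bad for all pairs. We need each estimate to succeed only on a set of very small prior probability.

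\begin{proposition}\label{prop:lower}
One can choose $c_0=c_0(d,\alpha)$ and $n_0=n_0(d,\alpha,\sigma)$ so that, for every pair $(n,\delta)\in E$ of type $(i,l)$ and every estimate $\hat r_n$,
\[
\Pi\Big(\Omega_i\cap\Big\{\P_r\big(|\hat r_n(X)-r(X)|\geq c_0t/32\big)<\delta\Big\}\Big)\leq n^{-3}.
\]
\end{proposition}

The sum of these probabilities over $E$ is at most $\sum_{n\geq n_0}n^{-2}<1/2$. By Lemma~\ref{lem:free}, some realization of $r$ lies in every $\Omega_i$ and in none of the exceptional events. This proves Theorem~\ref{thm:lower} with $a=c_0/32$.

\section{The bias of nearest neighbors across scales}\label{sec:square}

\subsection{A square function inequality}

Let $U$ be uniform on $[0,1]$ and independent of $(X,Y)$. For $x\in S$, the variable
\[
T(x):=\mu\{y:\|y-x\|<\|X-x\|\}+U\,\mu\{y:\|y-x\|=\|X-x\|\}
\]
is uniform on $[0,1]$. Ranking sample points by their values of $T(x)$ is almost surely the same as ranking them by distance to $x$, with ties broken by the variables $U$. For $w\in(0,1]$, put
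\[
b_w(x):=\E\big[r(X)-r(x)\mid T(x)\leq w\big],\qquad R_w(x):=\min\{R\geq0:\mu(\cB(x,R))\geq w\} .
\]
Thus $b_w(x)$ is the bias incurred by averaging over the nearest mass $w$. We have
\begin{equation}\label{eq:chi}
b_w(x)=\frac1w\int\chi(y)\,(r(y)-r(x))\d\mu(y),\qquad\int\chi\d\mu=w,
\end{equation}
where $\chi$ equals $1$ in the interior of $\cB(x,R_w(x))$, a constant in $[0,1]$ on its boundary, and $0$ outside. Assumption~\ref{ass} gives the usual bound
\begin{equation}\label{eq:trivial}
|b_w(x)|\leq R_w(x)\leq(w/\rho)^{1/d}.
\end{equation}
In other words, each of the functions
\[
G_j(x):=\sup_{2^{-j-1}<w\leq2^{-j}}(\rho/w)^{1/d}\,|b_w(x)|,\qquad j\geq0,
\]
is at most $1$ on $S$. They are measurable because $b_w(x)$ is continuous in $w$. On average over $x$, the sum of all their squares is bounded as well.

\begin{proposition}\label{prop:square}
Under \textup{(i)} and \textup{(iii)} of Assumption~\ref{ass},
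\[
\sum_{j\geq0}\int G_j^2\d\mu\leq C_d ,
\]
where $C_d$ depends only on $d$.
\end{proposition}

\subsection{Three key lemmas}\label{subsec:lemmas}

Extend $r$ to a $1$-Lipschitz function on $\R^d$. Let $A_0$ be a half-open cube of side $8$, and let $\cT$ be the tree of all its half-open dyadic subcubes. For $A\in\cT$, let $s(A)$ be its side and $\cT_k(A)$ the set of its dyadic subcubes of side $2^{-k}s(A)$. Put
\[
\theta_A:=\frac{\mu(A)}{|A|},\qquad\gamma:=1-\frac1{2d}.
\]
Here and in the corresponding proofs, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

We weight each cube by $|A|\theta_A^\gamma$, rather than by its mass $|A|\theta_A$. This discounts the regions of high density, where $\mu$ may be irregular at every scale but neighbors are close. The first lemma concerns the roughness of $r$. With $s=s(A)$, let
\[
u_A(x):=\frac1{s^{d+1}}\int_{\|z\|\leq s}|r(x+z)+r(x-z)-2r(x)|\d z,
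\qquad
\beta_A^2:=\frac1{|A|}\int_Au_A(x)^2\d x .
\]
The function $u_A$ is bounded by $C$ and is $(C/s)$-Lipschitz.

\begin{lemma}\label{lem:beta}
We have $\sum_{A\in\cT}|A|\theta_A^\gamma\beta_A^2\leq C$.
\end{lemma}

The second lemma concerns the non-uniformity of $\mu$. For $\mu(A)>0$, define
\[
y_A^2:=2^{-d}\sum_{P\in\cT_1(A)}\Big(\frac{\theta_P}{\theta_A}-1\Big)^2,\qquad
e_k(A):=\sum_{P\in\cT_k(A)}\frac{|P|\theta_P^\gamma}{|A|\theta_A^\gamma}\,y_P^2,\qquad
\tau_A:=\sum_{k\geq0}2^{-k/2}e_k(A)^{1/2}.
\]
These quantities are set to $0$ when $\mu(A)=0$.

\begin{lemma}\label{lem:tau}
We have $\sum_{A\in\cT}|A|\theta_A^\gamma\tau_A^2\leq C$.
\end{lemma}

The third lemma shows that $\tau_A$ controls the error made by replacing $\mu$ with the uniform law. It applies to discontinuous functions such as $\chi$, which matters because $\mu$ may charge spheres. Let $\mu_A$ and $\lambda_A$ be the restrictions to $A$ of $\mu$ and of Lebesgue measure, normalized to have mass one. Write $\osc_P\phi:=\sup_P\phi-\inf_P\phi$.

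\begin{lemma}\label{lem:compare}
Let $A\in\cT$ with $\mu(A)>0$, and let $\phi:A\to\R$ be a bounded Borel function.
\begin{enumerate}
\item[(a)] If $2^{-kd}\sum_{P\in\cT_k(A)}(\osc_P\phi)^2\leq2^{-k}$ for all $k\geq0$, then
$\big|\int\phi\d\mu_A-\int\phi\d\lambda_A\big|\leq C\tau_A$.
\item[(b)] If $\phi$ is $(1/s(A))$-Lipschitz, then
$\int\phi^2\d\mu_A\leq C\int\phi^2\d\lambda_A+C\tau_A^2$.
\end{enumerate}
\end{lemma}

\section{Median-of-means nearest neighbors estimation}\label{sec:mom}

Given a pair $(n,\delta)\in E$, with $h$ as in~\eqref{eq:param}, set
\[
m:=\lceil\ln(2/\delta)\rceil,\qquad N:=\lfloor n/m\rfloor,\qquad w:=\rho h^d,\qquad k:=\lceil Nw\rceil .
\]
Form $m$ disjoint blocks of $N$ observations. In each block, average the responses of the $k$ points nearest to $x$, breaking ties at random. The estimate $\hat r^{\,\mom}_{n,\delta}(x)$ is the median of these $m$ averages. It uses about $\eta^{-2}$ times as many neighbors as the minimax rule of~\cite{BG}.

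Let $w_j:=\rho\,(\sigma^22^{-j}/\rho)^{d/(d+2)}$. For pairs in $E_j$ we have $w_j/2\leq w\leq w_j$. Define
\[
\Gamma_j(x):=\sup\big\{(\rho/w')^{1/d}|b_{w'}(x)|:\ w_j/4\leq w'\leq\min(2w_j,1)\big\},
\]
with $\sup\emptyset=0$.

\begin{proposition}\label{prop:upper}
If $n\geq n_0(d,\alpha,\rho,\sigma)$ and $(n,\delta)\in E_j$, then, for every $Q\in\cF$,
\[
\P\big(|\hat r^{\,\mom}_{n,\delta}(X)-r(X)|\geq24\,t\big)\leq\frac\delta2+\mu\big(\Gamma_j^2>\eta(n,\delta)^\kappa\big).
\]
\end{proposition}

We now deduce Theorem~\ref{thm:upper}. Every pair in $F_j$ satisfies $\delta\leq2\mu(\Gamma_j^2>\eta^\kappa)$. This excludes $\eta=1$, by~\eqref{eq:trivial}. It also shows that all the rectangles associated with $F_j$ lie in
\[
\big\{(x_1,x_2)\in[0,\infty)^2:\ x_1\leq2\mu(\Gamma_j^2>x_2)\big\},
\]
a set of area $2\int\Gamma_j^2\d\mu$. Since $w_{j+1}/w_j\leq2^{-1/3}$, each interval $(2^{-i-1},2^{-i}]$ meets at most $13$ of the intervals $[w_j/4,2w_j]$. Proposition~\ref{prop:square} therefore gives
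\[
\Sigma(F)\leq2\sum_j\int\Gamma_j^2\d\mu\leq26\sum_i\int G_i^2\d\mu\leq26\,C_d .
\]

\section{Proofs}\label{sec:proofs}

\subsection{Proofs from Section~\ref{sec:intro}}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $E=\{(n,\delta_n):n\geq n_1\}$, with $n_1$ large.

Suppose that the series converges, and give $E$ the factors $\eta_n$. Since $\nu\leq n$, the pairs of $E_j$ have $n\geq2^j$. By monotonicity, their rectangles lie in $[0,\delta_{2^j}]\times[0,\eta_{2^j}^\kappa]$. Moreover, $E_j$ is empty unless $2^{j+1}>n_1^\alpha$. Cauchy condensation gives $\sum_j\delta_{2^j}\eta_{2^j}^\kappa<\infty$. Hence $\Sigma(E)\leq1$ for $n_1$ large, and Theorem~\ref{thm:lower} applies.

Suppose that the series diverges. Let $S_n\leq1+\ln n$ be its partial sums, and put $\tilde\eta_n:=\eta_n(1+S_n)^{-1/\kappa}$. Then $\tilde\eta_n/\eta_n\to0$, the sequence $z_n:=\delta_n\tilde\eta_n^\kappa$ is non-increasing, and $\sum z_n/n=\infty$ by the Abel--Dini theorem. For $n_1$ large, $(E,\tilde\eta)$ is a profile with exponent $\alpha/2$.

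The values $\nu_n$ of this profile tend to infinity and satisfy $\nu_{n+1}\leq2\nu_n$. So $E_j$ is non-empty for all large $j$, and its pairs have $n\leq2^{2(j+1)/\alpha}$. The $j$-th term of $\Sigma(E)$ is then at least $z_{\lceil2^{2(j+1)/\alpha}\rceil}$. By condensation, $E$ and all its cofinite subsets have infinite cost. Theorem~\ref{thm:upper} now shows that, for every $Q\in\cF$, we have $q(\hat r^{\,\mom}_{n,\delta_n},Q,\delta_n)<24\,\tilde\eta_n\psi_n(\delta_n)$ for infinitely many $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:J}]
Take $E=\{(n_i,\delta):i\leq J\}$, $\alpha=1/2$, and a constant $\eta$ with $\eta^{-\kappa}\leq1+J\delta$. The $J$ pairs lie in different sets $E_j$, so $\Sigma(E)=J\delta\eta^\kappa$. For the lower bound, apply Theorem~\ref{thm:lower} with $\eta^\kappa=(1+J\delta)^{-1}$. For the upper bound, apply Theorem~\ref{thm:upper} with $\eta^\kappa=\min(1,2B/(J\delta))$. Either $\eta=1$ or $\Sigma(E)>B$, and in both cases $F\neq E$.
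\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
For $n_1$ large, the stated pairs with $n\geq n_1$ form a profile with $\alpha=1/4$ and $\eta^\kappa=(1+\delta(\ln n)^{1+\epsilon})^{-1}$. On $E_j$ we have $\delta\eta^\kappa\leq z_j:=(j\ln2)^{-1-\epsilon}$. The rectangles of $E_j$ therefore lie in $\{(x_1,x_2)\in[0,1]^2:x_1x_2\leq z_j\}$, which has area $z_j(1+\ln(1/z_j))$ for $j\geq2$. These areas are summable, so $\Sigma(E)\leq1$ for $n_1$ large, and Theorem~\ref{thm:lower} applies. The last claim follows from Theorem~\ref{thm:test}, because $\sum_n1/(n(1+\delta\ln n))=\infty$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
The bumps of one generation have disjoint supports, and a bump is added only on a cube where $\|\nabla r_{i-1}\|<1/2$. By induction, $\|\nabla r_i\|\leq1/2+2c_0M\leq1$. Since $|r_i-r_{i-1}|\leq2c_0s_i$, the limit $r$ exists and is $1$-Lipschitz.

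Let $U_i$ be the union of the rectangles $[0,\delta]\times[0,L^2]$ over the pairs whose type has first coordinate $i$. Within one set $E_j$, the value of $h$ varies by a factor less than $2$, so at most two values of $i$ occur. Hence $\sum_i\area(U_i)\leq2\Sigma(E)\leq2$. The set $U_i$ contains the disjoint rectangles $(0,\delta_{i,l}]\times(4^{-l-2},4^{-l-1}]$, $l\geq0$. Thus $\sum_l4^{-l}\delta_{i,l}\leq\frac{16}3\area(U_i)$, and
\begin{equation}\label{eq:budget}
\sum_{i\geq1}\sum_{l\geq0}4^{-l}p_{i,l}\leq\frac{256}3+\frac43\sum_{i\geq1}8^{-i/2}\leq100 .
\end{equation}

A coefficient of generation $i$ is centered, has variance $\sum_l4^{-l}p_{i,l}$, and is independent of earlier generations. For fixed $x$, the sequence $(\nabla r_i(x))_i$ is therefore a martingale, with second moment at most $100c_0^2M^2$ by~\eqref{eq:budget}. Let $O:=\{x\in[0,1]^d:\sup_i\|\nabla r_i(x)\|>1/8\}$. Doob's inequality and Fubini's theorem give $\E|O|\leq6400c_0^2M^2\leq1/16$. Hence $|O|\leq1/8$ with probability at least $1/2$.

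Finally, on a cube of generation $i$, the gradient $\nabla r_{i-1}$ varies by at most
\[
\sqrt d\,s_i\sum_{k<i}\frac{2c_0M}{s_k}\leq\frac{2c_0M\sqrt d}7\leq\frac18 .
\]
So every cube that is not free lies in $O$, and $|O|\leq1/8$ implies all the events $\Omega_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The cubes are nested, and the damping factor of a cube depends only on the preceding function on that cube. The first claim follows by induction from~\eqref{eq:rec}.

Let $(r_k)$ and $(\tilde r_k)$ be the sequences before and after the change. Put $v:=c_0s_iz$ and $\Delta_k:=\sup_A\|\nabla\tilde r_k-\nabla r_k\|$. Since $A$ is free, $\tilde r_i-r_i=\pm zg_A$, and so $\Delta_i\leq c_0Mz$.

For $k>i$, the two damping factors of a cube of generation $k$ in $A$ differ by at most $4\Delta_{k-1}$. Coefficients are bounded by $2$, so $\Delta_k\leq(1+8c_0M)\Delta_{k-1}\leq2\Delta_{k-1}$, and the $k$-th increments of the two sequences differ by at most $8c_0s_k\Delta_{k-1}$. Consequently, on $A$,
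\[
\big|(\tilde r-r)-(\tilde r_i-r_i)\big|\leq\sum_{k>i}8c_0s_i8^{-(k-i)}\,2^{k-1-i}c_0Mz=\frac43c_0Mv\leq\frac v2 .
\]
It remains to note that $0\leq zg_A\leq v$, with equality $zg_A=v$ on $A'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $K=K_i$ and $v:=c_0s_i2^{-l}$, so that $c_0t/8<v<2c_0t$. Since $K\geq h^{-d}$, equations~\eqref{eq:nu}--\eqref{eq:snr} give, for $n_0$ large,
\begin{equation}\label{eq:K}
K\geq n^{\alpha/4},\qquad\frac{n(2v)^2}{K\sigma^2}\leq c_1\ell,\qquad\text{where }c_1:=\frac{16c_0^2}\rho .
\end{equation}
Let $m_0:=\lceil32/\alpha\rceil$, and choose $c_0$ so small that $c_1\leq\min(1/256,1/(2m_0))$.

\smallskip
\emph{Reduction to the recovery of a sparse vector.} Put $p:=\max(8\delta,K^{-1/2})$. We have $p\leq p_{i,l}\leq1/2$, so there is $p'\in[0,1/2]$ with $p'(1-p)+(1-p')p=p_{i,l}$. Without changing the prior, we may thus write $\xi_{A,l}=\xi'_A+\omega_A\bmod2$ for the cubes of generation $i$, with independent Bernoulli variables $\xi'_A$ and $\omega_A$ of parameters $p'$ and $p$.

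The set of free cubes of generation $i$ is determined by earlier generations. Condition on all the variables of the prior except $\omega:=(\omega_A)_{A\text{ free}}$, and assume that $\Omega_i$ holds. The conditional law $\pi$ of $\omega$ is a product of Bernoulli laws with parameter $p$. By Lemma~\ref{lem:stable}, $r$ is fixed outside the free cubes. On a free cube $A$ it equals $r_A^{\omega_A}$, where the two functions $r_A^0,r_A^1$ are fixed and satisfy
\[
|r_A^1-r_A^0|\leq2v\ \text{ on }A,\qquad|r_A^1-r_A^0|\geq v/2\ \text{ on }A' .
\]

Set $\hat\omega_A=1$ if $|\hat r_n-r_A^1|<v/4$ on more than half of $A'$, and $\hat\omega_A=0$ otherwise. If $\hat\omega_A\neq\omega_A$, then $|\hat r_n-r|\geq v/4$ on a subset of $A$ of measure at least $|A'|/2\geq4/(9K)$. Let $H$ be the number of free cubes with $\hat\omega_A\neq\omega_A$, and let $\P_\omega,\E_\omega$ refer to the experiment at a given $\omega$. Then
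\[
\P_\omega\big(|\hat r_n(X)-r(X)|\geq c_0t/32\big)\geq\frac4{9K}\,\E_\omega[H].
\]
It is enough to prove that $\cC:=\{\omega:\E_\omega[H]<9K\delta/4\}$ satisfies $\pi(\cC)\leq n^{-3}$.

\smallskip
\emph{First case: $\delta\geq K^{-4}$.} Since $\delta\leq1/16$, we have $\ln(1/p)=\min(\ell-\ln8,\frac12\ln K)\geq\ell/8$. Draw $\omega$ from $\pi$, and condition on the design points and on any randomization used by $\hat r_n$. At least $3K/4$ cubes are free and contain at most $8n/K$ design points. For such a cube, let $f_0,f_1$ be the Gaussian densities of its responses when $\omega_A=0,1$. By~\eqref{eq:K},
\[
\int\frac{f_1^2}{f_0}=\exp\Big(\sigma^{-2}\sum_{X_k\in A}(r_A^1-r_A^0)^2(X_k)\Big)\leq e^{8c_1\ell}\leq p^{-1/4}.
\]
Let $\pi_A$ be the posterior probability that $\omega_A=1$. Using $\min(x,y)\geq x-x^2/(4y)$ and $p\leq1/2$, we obtain
\[
\E[\min(\pi_A,1-\pi_A)]=\int\min\big(pf_1,(1-p)f_0\big)\geq p\Big(1-\frac{p^{3/4}}{4(1-p)}\Big)\geq0.7\,p .
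\]

Given the responses, the $\omega_A$ are independent and the $\hat\omega_A$ are fixed. Therefore
\[
\E[e^{-H}\mid\text{responses}]\leq\prod_{A\text{ free}}\big(1-(1-e^{-1})\min(\pi_A,1-\pi_A)\big).
\]
Each factor depends only on the responses in its own cube, so the factors are independent. It follows that
\[
\E[e^{-H}]\leq\exp\big(-(1-e^{-1})\cdot0.7\cdot\tfrac34\,pK\big)\leq e^{-0.33pK}.
\]
This bound persists when we average over the design and the randomization. By Markov's inequality and $pK\geq\sqrt K$,
\[
\sum_\omega\pi(\omega)\,\P_\omega(H\leq0.3pK)\leq e^{-0.03\sqrt K}.
\]
For $\omega\in\cC$ we have $\E_\omega[H]\leq9pK/32$, hence $\P_\omega(H\leq0.3pK)\geq1/16$. Thus $\pi(\cC)\leq16e^{-0.03\sqrt K}$, which is at most $n^{-3}$ for $n_0$ large, by~\eqref{eq:K}.

\smallskip
\emph{Second case: $\delta<K^{-4}$.} Suppose that two distinct vectors $\omega,\omega'\in\cC$ differ in at most $2m_0$ coordinates. By~\eqref{eq:K}, the Kullback--Leibler divergence between the two laws of the sample satisfies $\mathrm{KL}\leq m_0c_1\ell\leq\ell/2$. The Bretagnolle--Huber inequality (see \cite[Chapter 2]{Tsy}) states that the two error probabilities of any test add up to at least $\frac12e^{-\mathrm{KL}}$. Apply it to $\hat\omega_A$, for a cube with $\omega_A\neq\omega'_A$. This gives
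\[
\tfrac12\sqrt\delta\leq\E_\omega[H]+\E_{\omega'}[H]<\tfrac92K\delta .
\]
Hence $K^2<\delta^{-1/2}<9K$, which is impossible for $n_0$ large.

The Hamming spheres of radius $m_0$ around the points of $\cC$ are therefore disjoint. There are at least $K/2$ coordinates, so each sphere has at least $(K/(2m_0))^{m_0}$ points. Flipping one coordinate multiplies the $\pi$-mass of a vector by at least $p\geq K^{-1/2}$. Summing over the spheres,
\[
\pi(\cC)\leq\Big(\frac{2m_0}{\sqrt K}\Big)^{m_0}\leq(2m_0)^{m_0}n^{-4},
\]
which is at most $n^{-3}$ for $n_0$ large.
\end{proof}

\subsection{Proofs from Section~\ref{sec:square}}

\begin{proof}[Proof of Lemma~\ref{lem:beta}]
We first recall why, for every $P\in\cT$,
\begin{equation}\label{eq:carleson}
\sum_{A\in\cT,\,A\subset P}|A|\beta_A^2\leq C|P| .
\end{equation}
Subtract from $r$ its value at the center of $P$ and multiply by a cutoff. This gives a $C$-Lipschitz function $f$, supported in the concentric cube $5P$, with $r-f$ constant on $3P$. Write $\Delta_zf(x)=f(x+z)+f(x-z)-2f(x)$. For $x\in A\subset P$, the Cauchy--Schwarz inequality yields
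\[
u_A(x)^2\leq Cs(A)^{-d-2}\int_{\|z\|\leq s(A)}|\Delta_zf(x)|^2\d z .
\]
Summing over the cubes of each side, and then over the dyadic sides, bounds the left side of~\eqref{eq:carleson} by
\[
C\iint\frac{|\Delta_zf(x)|^2}{\|z\|^{d+2}}\d x\d z\leq C\int\|\nabla f\|^2\d x\leq C|P| .
\]
The first inequality follows from Plancherel's theorem, since $\int(2-2\cos\langle z,\xi\rangle)^2\|z\|^{-d-2}\d z$ is a finite constant times $\|\xi\|^2$.

For $\lambda>0$, the maximal cubes of $\cT$ with $\theta_P>\lambda$ are disjoint, and their total volume is at most $\min(8^d,1/\lambda)$. Applying~\eqref{eq:carleson} to each of them, we get
\[
\sum_A|A|\theta_A^\gamma\beta_A^2=\int_0^\infty\gamma\lambda^{\gamma-1}\sum_{A:\,\theta_A>\lambda}|A|\beta_A^2\d\lambda
\leq C\int_0^\infty\lambda^{\gamma-1}\min(8^d,1/\lambda)\d\lambda .
\]
The last integral is finite because $0<\gamma<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
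On $[0,2^d]$, strong concavity gives $z^\gamma\leq1+\gamma(z-1)-c(z-1)^2$. If $\mu(A)>0$, the ratios $\theta_P/\theta_A$, for $P\in\cT_1(A)$, lie in this interval and have mean $1$. Therefore
\[
c\,|A|\theta_A^\gamma y_A^2\leq|A|\theta_A^\gamma-\sum_{P\in\cT_1(A)}|P|\theta_P^\gamma ,
\]
and this is trivially true when $\mu(A)=0$. Summing generation by generation gives
\[
\sum_{A\in\cT}|A|\theta_A^\gamma y_A^2\leq c^{-1}|A_0|\theta_{A_0}^\gamma\leq C .
\]
Each cube has at most one $k$-th ancestor, so $\sum_A|A|\theta_A^\gamma e_k(A)\leq C$ for every $k$. We conclude with the Cauchy--Schwarz bound $\tau_A^2\leq C\sum_k2^{-k/2}e_k(A)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
The statement is invariant under dilations and under multiplication of $\mu$ by a constant, so assume $|A|=\mu(A)=1$. Write $e_k=e_k(A)$. All $L^2$ norms refer to Lebesgue measure on $A$.

Let $\cS$ be the family of maximal dyadic cubes $P\subset A$ with $\theta_P>2$, and let $\cS_k:=\cS\cap\cT_k(A)$. These cubes satisfy $\theta_P\leq2^{d+1}$. Call a dyadic subcube of $A$ \emph{active} if it is not contained in a member of $\cS$. Active cubes satisfy $\theta_P\leq2$.

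The active cubes of $\cT_k(A)$ and the cubes of $\cS_1,\dots,\cS_k$ form a partition of $A$. Let $f_k$ equal $\theta_P$ on each cube $P$ of this partition. Then $(f_k)$ is a bounded dyadic martingale with $f_0=1$, and
\begin{equation}\label{eq:incr}
\|f_{k+1}-f_k\|_2^2=\sum_{P\in\cT_k(A)\text{ active}}|P|\theta_P^2y_P^2\leq4e_k .
\end{equation}
Let $f\leq2^{d+1}$ be its limit. Let $\tilde\mu$ be the measure on $A$ obtained from $\mu$ by spreading the mass of each $P\in\cS$ uniformly over $P$. The measures $\tilde\mu$ and $f\d x$ agree on active cubes and on subcubes of members of $\cS$, that is, on all dyadic subcubes of $A$. Hence $\tilde\mu=f\d x$.

Let $V_k$ be the total volume of $\cS_k$. Since $f_k>2$ on these cubes, \eqref{eq:incr} gives $V_k\leq\|f_k-1\|_2^2\leq4\sum_{i<k}e_i$. Consequently,
\begin{equation}\label{eq:V}
\sum_k2^{-k/2}V_k^{1/2}\leq2\sum_ie_i^{1/2}\sum_{k>i}2^{-k/2}\leq C\tau_A .
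\end{equation}

(a) Let $\phi_k$ be obtained by replacing $\phi$ with its Lebesgue average on each cube of $\cT_k(A)$. The hypothesis gives $\|\phi-\phi_k\|_2\leq2^{-k/2}$, and $\phi_k$ is orthogonal to $f_{k+1}-f_k$. By~\eqref{eq:incr},
\[
\Big|\int\phi\,(f-1)\d x\Big|\leq\sum_k\|\phi-\phi_k\|_2\,\|f_{k+1}-f_k\|_2\leq2\tau_A .
\]
Next, by the Cauchy--Schwarz inequality on each $\cS_k$ and by~\eqref{eq:V},
\[
\Big|\int_A\phi\d\mu-\int\phi\d\tilde\mu\Big|\leq2^{d+1}\sum_k\sum_{P\in\cS_k}|P|\osc_P\phi\leq2^{d+1}\sum_kV_k^{1/2}2^{-k/2}\leq C\tau_A .
\]
Adding the two bounds proves (a).

(b) For $x,x'\in P\in\cS_k$, we have $\phi(x)^2\leq2\phi(x')^2+2d\,4^{-k}$. Integrate in $x$ against $\mu$, and average uniformly in $x'$. Since $\mu=\tilde\mu$ outside the cubes of $\cS$, this gives
\[
\int_A\phi^2\d\mu\leq2\int\phi^2f\d x+C\sum_k4^{-k}V_k\leq C\int_A\phi^2\d x+C\tau_A^2 ,
\]
where the last step uses~\eqref{eq:V}.
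\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:square}]
Take $\rho=1$, so that $D\leq1$.

\smallskip
\emph{From balls to cubes.} For each $z_0\in\{0,8/3\}^d$, consider the cubes $z_0+s(z+[0,1)^d)$, with $z\in\Z^d$ and $s\in\{8,4,2,1,1/2,\dots\}$. For every such $s$, the sets $s\Z$ and $8/3+s\Z$ are at distance $s/3$, so an interval of length less than $s/3$ avoids one of them. Arguing coordinate by coordinate, every closed ball of radius $R\in(0,1]$ lies in one of these cubes with $6R<s\leq12R$.

At most $4^d$ of the cubes of side $8$ meet $S$. In what follows, $A$ ranges over the trees rooted at these cubes. The lemmas of Section~\ref{subsec:lemmas} apply to each tree.

\smallskip
\emph{A pointwise bound.} Let $x\in S$, $w\in(2^{-j-1},2^{-j}]$ and $R=R_w(x)\leq D$. If $R=0$, then $b_w(x)=0$. Otherwise choose $A\supset\cB(x,R)$ with side $s\in(6R,12R]$. Note that $\mu(A)\geq w$. Let $\chi$ be as in~\eqref{eq:chi}, and put $\phi:=\chi\cdot(r-r(x))/s$.

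The boundary of $\cB(x,R)$ meets at most $C2^{k(d-1)}$ cubes of $\cT_k(A)$. The functions $\chi$ and $\phi$ oscillate by at most $2$ on those cubes, and by at most $\sqrt d\,2^{-k}$ on the others. After division by a constant, both satisfy the hypothesis of Lemma~\ref{lem:compare}(a). Thus
\[
\Big|\frac w{\mu(A)}-\frac{|\cB(x,R)|}{|A|}\Big|\leq C\tau_A,
\qquad
\Big|\frac w{\mu(A)}\cdot\frac{b_w(x)}s-\int\phi\d\lambda_A\Big|\leq C\tau_A .
\]
The ball is symmetric about $x$, so $|\int\phi\d\lambda_A|\leq u_A(x)$. Also, $|b_w(x)|\leq s$ and $|\cB(x,R)|\geq c|A|$. Combining these facts gives
\begin{equation}\label{eq:pointwise}
|b_w(x)|\leq Cs\,\big(\tau_A+u_A(x)\big).
\end{equation}

Since $s/13<R\leq D$, we have $(s/13)^d\leq\mu(\cB(x,s/13))<w\leq\mu(A)$. Hence $x\in S_{A,j}$ and $j\in J_A$, where
\begin{align*}
S_{A,j}&:=\big\{x\in A\cap S:\ \mu(\cB(x,s(A)/13))\leq2^{-j}\big\},\\
J_A&:=\big\{j\geq0:\ 13^{-d}|A|\leq2^{-j}\leq2\mu(A)\big\}.
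\end{align*}
Taking the supremum over $w$ in~\eqref{eq:pointwise}, we obtain, for $x\in S$,
\begin{equation}\label{eq:G}
G_j(x)^2\leq C\sum_{A:\,j\in J_A}s(A)^2\,2^{2j/d}\,\big(\tau_A^2+u_A(x)^2\big)\,\ind_{S_{A,j}}(x).
\end{equation}

\smallskip
\emph{Integration.} We claim that, for $j\in J_A$,
\begin{equation}\label{eq:claim}
\int_{S_{A,j}}(\tau_A^2+u_A^2)\d\mu\leq C2^{-j}(\tau_A^2+\beta_A^2).
\end{equation}
Choose $k_0=k_0(d)$ with $\sqrt d\,2^{-k_0}\leq1/13$. Every cube $P\in\cT_{k_0}(A)$ that meets $S_{A,j}$ has $\mu(P)\leq2^{-j}$. It follows that $\mu(S_{A,j})\leq2^{k_0d}2^{-j}$, which takes care of the term $\tau_A^2$.

If $S_{A,j}$ is not empty, fix such a cube $P$. The function $\ind_P$ satisfies the hypothesis of Lemma~\ref{lem:compare}(a), so $|\mu(P)/\mu(A)-2^{-k_0d}|\leq C\tau_A$. Hence $\tau_A\geq c$ or $\mu(A)\leq C2^{-j}$. In the first case $u_A\leq C\tau_A$, and~\eqref{eq:claim} follows from the bound on $\mu(S_{A,j})$. In the second case, Lemma~\ref{lem:compare}(b) gives
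\[
\int_Au_A^2\d\mu\leq C\mu(A)(\beta_A^2+\tau_A^2)\leq C2^{-j}(\beta_A^2+\tau_A^2),
\]
and~\eqref{eq:claim} holds again.

\smallskip
\emph{Summation.} By~\eqref{eq:G} and~\eqref{eq:claim},
\[
\sum_j\int G_j^2\d\mu\leq C\sum_A|A|\,(\tau_A^2+\beta_A^2)\sum_{j\in J_A}\Big(\frac{2^{-j}}{|A|}\Big)^{1-2/d}.
\]
For $j\in J_A$, the ratio $2^{-j}/|A|$ lies in $[13^{-d},2\theta_A]$. Since $\gamma>\max(0,1-2/d)$, the inner sum is at most $C\sum_{j\in J_A}(2^{-j}/|A|)^\gamma\leq C\theta_A^\gamma$. Lemmas~\ref{lem:beta} and~\ref{lem:tau} complete the proof.
\end{proof}

\subsection{Proofs from Section~\ref{sec:mom}}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Since $\ln16\leq\ell\leq n^{1-\alpha}$, for $n_0$ large we have $m\leq2\ell\leq n$, and so $N\geq n/(4\ell)$. By~\eqref{eq:snr},
\begin{equation}\label{eq:k}
k\geq Nw\geq\frac{\sigma^2}{4t^2}.
\end{equation}
Recall that $t\leq h\to0$ uniformly. By increasing $n_0$, we may assume that $2h\leq\sigma$, that $w\leq1/4$, and that $Nw$ exceeds any prescribed constant. In particular, $k<N$.

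Fix $x\in S$ with $\Gamma_j(x)\leq L$, and consider one block. Let $\hat r_N(x)$ be its nearest neighbors average, and let $W$ be the $(k+1)$-th smallest of its $N$ values of $T(x)$. These values are independent and uniform, so
\[
\P\big(W\notin[w/2,2w]\big)\leq\P\big(\mathrm{Bin}(N,w/2)\geq Nw\big)+\P\big(\mathrm{Bin}(N,2w)\leq Nw+1\big).
\]
By Chebyshev's inequality, this is at most $1/60$ once $Nw$ is large enough.

Given $W=w'$, the $k$ nearest observations, listed in random order, are independent with the law of $(X,Y)$ conditioned on $T(x)\leq w'$. Thus $\hat r_N(x)-r(x)$ has conditional mean $b_{w'}(x)$ and conditional variance at most $(\sigma^2+R_{w'}(x)^2)/k$. For $w'\in[w/2,2w]\subset[w_j/4,2w_j]$, the choice of $x$, \eqref{eq:trivial} and~\eqref{eq:k} give
\[
|b_{w'}(x)|\leq2Lh=2t,\qquad\frac{\sigma^2+R_{w'}(x)^2}k\leq\frac{\sigma^2+4h^2}k\leq8t^2 .
\]
Another application of Chebyshev's inequality yields
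\[
\P\big(|\hat r_N(x)-r(x)|\geq24t\big)\leq\frac1{60}+\frac8{22^2}\leq\frac1{4e^2}.
\]

If the median errs by at least $24t$, then so do at least half of the $m$ independent blocks. As in \cite[Lemma 3]{BG}, a union bound over subsets of blocks shows that this has probability at most $2^m(4e^2)^{-m/2}=e^{-m}\leq\delta/2$. Integrating over $x$, and recalling that $L^2=\eta^\kappa$, proves the proposition.
\end{proof}

\end{document}
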